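\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Lp}{L^{p(\cdot)}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bl}{\mathbf{l}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\erf}{erf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Shallow networks in variable Lebesgue spaces]{The Closure of Shallow Neural Networks\\ in Variable Lebesgue Spaces over Arbitrary Domains}
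\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which functions of $\Lp(\Omega)$ are limits of shallow neural networks with a continuous sigmoidal activation, for every measurable $\Omega\subseteq\R^d$ and every exponent such that the space contains the bounded functions. This extends a theorem of Capel and Oc\'ariz for half-lines and locally bounded exponents. An approximable function must have generalized limits on a compactification of $\R^d$, and for functions with such limits we give an exact formula for the distance to the networks. On convex domains this distance is comparable to the failure of two four-point identities. On convex and on planar domains we obtain a purely algebraic condition on the limits. That condition is not sufficient for some open subsets of $\R^3$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The classical universal approximation theorems \cite{Cyb,Hor} state that neural networks with one hidden layer are dense in the continuous functions on a compact set, and in the Lebesgue spaces of a finite measure. If the norm detects the behavior of a function at infinity, density usually fails. The problem then becomes that of describing the closure of the networks.

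For the uniform norm on $\R^d$, functions vanishing at infinity can be approximated; see Ito \cite{Ito} and van Nuland \cite{vN}. The latter paper also describes the uniform closure when the activation has equal limits at $\pm\infty$. For distinct limits it describes the closure for two or more hidden layers, and shows that one layer gives a strictly smaller space if $d\ge2$. For constant exponents, Wang and Qu \cite{WQ} showed that the usual activations produce no nonzero shallow network in $L^p(\R^d)$, $d\ge2$. Density theorems are available in weighted spaces \cite{NS}, in Orlicz spaces \cite{CP}, and in variable Lebesgue spaces with bounded exponent \cite{CO,INST}.

Unbounded exponents were considered by Capel and Oc\'ariz. Their main theorem \cite[Theorem 5.10]{CO} deals with a half-line $\Omega$ and a locally bounded exponent such that $L^\infty(\Omega)\subset\Lp(\Omega)$. It says that $f$ can be approximated by shallow sigmoidal networks exactly when $f$ has a limit at infinity in the sense of the quotient norm of \cite{ACCO}. To our knowledge, no description of the closure for unbounded exponents has appeared in dimension $d\ge2$.

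In this paper we describe the closure \textbf{in every dimension and for every measurable domain}, without assuming that the exponent is locally bounded. In higher dimension a network has a continuum of limits at infinity, and these satisfy linear relations. Which relations constrain the approximation depends on $\Omega$ and $p$, so that knowing the uniform closure on $\R^d$ would not settle the problem. We regard the limits as a function on the astral space of Dud\'ik, Schapire and Telgarsky \cite{DST}, and we classify all measures on that space which annihilate the networks. The duality method of Cybenko \cite{Cyb} then applies to every domain, and on convex and planar domains we are able to remove the measures from the answer.

Section \ref{sec:main} presents the results informally, and Section \ref{sec:prelim} sets up the notions they use. Section \ref{sec:cont} studies networks as continuous functions on astral space. The approximation theorems, and examples showing their limits, are proved in Section \ref{sec:Lp}.

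\section{Main results}\label{sec:main}

Let $H_\sigma$ be the space of \emph{shallow neural networks}
$$
g(x)=\sum_{j=1}^M\alpha_j\,\sigma(w_j\cdot x+b_j),\qquad w_j\in\R^d,\quad \alpha_j,b_j\in\R .
$$
Unless stated otherwise, we make the following assumptions throughout the paper.
\begin{itemize}
\item The activation $\sigma$ is continuous, non-constant and \emph{sigmoidal}, that is, it has finite limits $c_\pm$ at $\pm\infty$. These limits may be equal.
\item The set $\Omega\subseteq\R^d$ has positive measure, $p:\Omega\to[1,\infty)$ is measurable, and $L^\infty(\Omega)\subset\Lp(\Omega)$.
\end{itemize}

Given orthonormal vectors $v_1,\dots,v_k$ and $q\in\R^d$, every network converges along the curve $t^kv_1+\dots+tv_k+q$ as $t\to\infty$. The ends $[v_1,\dots,v_k;q]$ of these curves form a compactification $X$ of $\R^d$. By localizing the quotient norm we obtain a weight $W\ge0$ on $X$, and the notion of an \emph{extension} of $f$: a function $\beta$ on $X$ that equals $f$ almost everywhere and gives the generalized limit of $f$ at each point (Definition \ref{def:ext}). We write $\Gamma$ for the set of points at infinity where $W>0$.

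Our first result is Theorem \ref{thm:general}. A measure on $X$ is \emph{balanced} if certain explicit marginals vanish and certain others are even (Definition \ref{def:bal}).

\begin{theorem*}
Every function in the closure of $H_\sigma$ has an extension. If $f\in\Lp(\Omega)$ has an extension $\beta$, then
$$
\inf_{g\in H_\sigma}\|f-g\|_{p(\cdot)}=\max\Big\{\int\beta\,d\mu:\ \mu\text{ balanced},\ \int W^{-1}\,d|\mu|\le1\Big\}.
$$
\end{theorem*}

The second result, Theorem \ref{thm:pointwise}, is the direct counterpart of the theorem of Capel and Oc\'ariz. Their constant is replaced by a function of a prescribed algebraic form.

\begin{theorem*}
Suppose that $\Omega$ is convex, or that $d\le2$, or that $c_+=c_-$. Then $f\in\Lp(\Omega)$ is in the closure of $H_\sigma$ if, and only if, it has an extension which on $\Gamma$ has the form
$$
\beta[v_1,\dots,v_k;q]=B(q+V_k)+\sum_{i=1}^kA(V_{i-1},v_i),\qquad V_i=\spn(v_1,\dots,v_i).
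$$
Here $A$ is odd in its second argument, and $A=0$ if $c_+=c_-$. Otherwise $A$ and $B$ are arbitrary.
\end{theorem*}

For convex $\Omega$ and $c_+\neq c_-$ this condition reduces to two identities among four limits, and the distance from $f$ to $H_\sigma$ is comparable to the largest error in them (Theorem \ref{thm:convex}). The restriction on the domain cannot be dropped. In $\R^3$ the problem contains that of uniform approximation by sums $\phi(s)+\psi(z)$ on an arbitrary compact planar set, and the algebraic condition is no longer sufficient (Proposition \ref{prop:sums} and Example \ref{ex:rotation}).

For $d\ge2$ we do not treat discontinuous activations, and without the inclusion $L^\infty\subset\Lp$ the space may contain no nonzero network (Proposition \ref{prop:zero}). For $d=1$ and locally bounded exponents, Theorem \ref{thm:line} covers all the sigmoidal activations of \cite{CO}. For the logistic sigmoid, the hyperbolic tangent and the Heaviside function it also removes the hypothesis $L^\infty\subset\Lp$.

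\section{Preliminaries}\label{sec:prelim}

\subsection{Neural networks}

We use two results of van Nuland \cite[Theorems 2.1 and 2.2, Corollary 2.3]{vN}.

\begin{prop}\label{prop:vN}
Let $\sigma$ be continuous, non-constant and sigmoidal. The uniform closure of $H_\sigma$ on $\R^d$ contains $C_0(\R^d)$. If $c_+=c_-$, this closure is an algebra.
\end{prop}

Let $\mathcal T=C_0(\R)$ if $c_+=c_-$, and $\mathcal T=C_0(\R)\cup\{\tanh\}$ otherwise. The constants belong to $H_\sigma$. Hence, by the first assertion with $d=1$, the uniform closure of $H_\sigma$ on $\R^d$ is the closed span of
\begin{equation}\label{eq:tests}
\{1\}\cup\{x\mapsto h(w\cdot x):\ h\in\mathcal T,\ w\neq0\}.
\end{equation}

\subsection{Points at infinity}\label{sub:astral}

\emph{Astral space} $X$ is the closure of $\R^d$ in the product $[-\infty,\infty]^{\R^d}$, under the embedding $x\mapsto(w\cdot x)_{w\in\R^d}$. It is a compact Hausdorff space. We write $w\cdot\xi$ for the coordinates of $\xi\in X$, and we regard $H_\sigma$ and $C_0(\R^d)$ as subspaces of $C(X)$. By the Stone--Weierstrass theorem, each $g\in C(X)$ is a uniform limit of polynomials in the functions $\tanh(w\cdot\xi)$, with $w$ in some countable set $D\subset\R^d\setminus\{0\}$. We then say that $g$ is \emph{determined by $D$}.

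A \emph{frame} is a possibly empty orthonormal sequence $\bv=(v_1,\dots,v_k)$. We put $V_i=\spn(v_1,\dots,v_i)$ and $V_0=\{0\}$, and we denote concatenation of frames by a comma. By \cite[Sections 4 and 5]{DST}, the points of $X$ are exactly the points $[\bv;q]$, with $\bv$ a frame and $q\in\R^d$, given by
$$
w\cdot[\bv;q]=\begin{cases}
w\cdot q&\text{if }w\perp V_k,\\
\sgn(w\cdot v_i)\,\infty&\text{if $i$ is the first index with }w\cdot v_i\ne0.
\end{cases}
$$
Such a point determines, and is determined by, $\bv$ and $q+V_k$. It lies in $\R^d$ exactly when $k=0$.

For a linear subspace $U\subseteq\R^d$, let $P_U$ be the orthogonal projection onto $U^\perp$, and let
$$
F_U=\{[\bv;q]:V_k\subseteq U\}.
$$
This set is open, since it is defined by the finiteness of $w\cdot\xi$ for $w$ in a basis of $U^\perp$. For $\xi=[\bv;q]\in F_U$ put $q_U(\xi)=P_Uq$. For $\xi\notin F_U$ put $\theta_U(\xi)=P_Uv_i/|P_Uv_i|$, where $v_i$ is the first vector of $\bv$ outside $U$. We abbreviate the subscript $\{0\}$ to $0$. For $w\perp U$,
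\begin{equation}\label{eq:coord}
w\cdot\xi=\begin{cases}
w\cdot q_U(\xi)&\text{if }\xi\in F_U,\\
\sgn(w\cdot\theta_U(\xi))\,\infty&\text{if }\xi\notin F_U\text{ and }w\cdot\theta_U(\xi)\neq0.
\end{cases}
\end{equation}

The map $q_U$ is clearly continuous, and so is $\theta_U$. Indeed, suppose that $\xi_\alpha\to\xi$ in $X\setminus F_U$ and $\theta_U(\xi_\alpha)\to u\neq\theta_U(\xi)$. Then $w=u-\theta_U(\xi)$ satisfies $w\cdot\xi_\alpha\ge0$ eventually, while $w\cdot\xi=-\infty$. The same argument shows that, for points $x_\alpha\in\R^d$,
\begin{equation}\label{eq:dir}
x_\alpha\to\xi\notin F_U\quad\Longrightarrow\quad |P_Ux_\alpha|\to\infty\ \text{ and }\ P_Ux_\alpha/|P_Ux_\alpha|\to\theta_U(\xi).
\end{equation}

\subsection{Variable Lebesgue spaces}

For measurable $f$ on $\Omega$ let $\rho(f)=\int_\Omega|f(x)|^{p(x)}dx$ and
$$
\|f\|_{p(\cdot)}=\inf\{\lambda>0:\rho(f/\lambda)\le1\},\qquad |f|_Q=\inf\{\lambda>0:\rho(f/\lambda)<\infty\}.
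$$
The Banach space $\Lp(\Omega)$ consists of the functions for which either, and hence both, of these quantities are finite; see \cite{CF}. Distances between functions refer to its norm. By convexity of $\rho$, $|\cdot|_Q$ is a seminorm, and $|f|_Q\le\|f\|_{p(\cdot)}$. It is the quotient norm $\|[f]\|_Q$ in the form given in \cite{ACCO} and \cite[Proposition 3.14]{CO}.

\begin{defi}\label{def:ext}
For $\xi\in X$ let $|f|_\xi=\inf_N|f\id_N|_Q$, where $N$ runs over the open neighborhoods of $\xi$. Put
$$
W(\xi)=|1|_\xi,\qquad \Gamma=\{\xi\in X\setminus\R^d:W(\xi)>0\}.
$$
An \emph{extension} of $f\in\Lp(\Omega)$ is a function $\beta:X\to\R$ such that $\beta=f$ almost everywhere on $\Omega$ and $|f-\beta(\xi)|_\xi=0$ for every $\xi\in X$.
\end{defi}

Each $|\cdot|_\xi$ is a seminorm, so $\beta(\xi)$ is unique where $W(\xi)>0$. The weight $W$ is upper semicontinuous and bounded by $|1|_Q<\infty$. If $p$ is bounded on bounded sets, then $|\cdot|_x=0$ for $x\in\R^d$, and only the points at infinity impose a condition. For $f\in\Lp(\Omega)$ and $g\in C(X)$ we have
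\begin{equation}\label{eq:local}
|f|_Q=\sup_{\xi\in X}|f|_\xi,\qquad |g-g(\xi)|_\xi=0 .
\end{equation}
For the first identity, if $\lambda$ exceeds the supremum, then $X$ is covered by finitely many sets $N$ with $\rho(f\id_N/\lambda)<\infty$. The second follows from $|1|_Q<\infty$.

\begin{lemma}\label{lem:ext}
Let $f\in\Lp(\Omega)$.
\begin{enumerate}
\item If $g_n\in C(X)$ and $\|f-g_n\|_{p(\cdot)}\to0$, then $f$ has an extension $\beta$, and $g_n\to\beta$ pointwise on $\{W>0\}$.
\item If $f$ has an extension $\beta$, then $|f-g|_Q=\sup_XW|\beta-g|$ for all $g\in C(X)$, and this quantity can be made arbitrarily small.
\item If $f$ has an extension, then $\dist(f,C_c(\R^d))\le|f|_Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\varepsilon_n=\|f-g_n\|_{p(\cdot)}$. By \eqref{eq:local}, $|f-g_n(\xi)|_\xi\le\varepsilon_n$, so $W(\xi)|g_n(\xi)-g_m(\xi)|\le\varepsilon_n+\varepsilon_m$. If $W(\xi)>0$, the limit $\beta(\xi)=\lim g_n(\xi)$ therefore exists and $|f-\beta(\xi)|_\xi=0$. If $W(\xi)=0$, then $|f-t|_\xi=|f-g_n(\xi)|_\xi\to0$ for every $t\in\R$; we put $\beta(\xi)=f(\xi)$ if $\xi\in\Omega$, and $\beta(\xi)=0$ otherwise. A subsequence of $(g_n)$ converges to $f$ almost everywhere, so $\beta=f$ almost everywhere.

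(2) We have $|f-g|_\xi=W(\xi)|\beta(\xi)-g(\xi)|$, and \eqref{eq:local} gives the formula. Given $\varepsilon>0$, cover $X$ by finitely many open sets $N_i$ with $\rho((f-t_i)\id_{N_i}/\varepsilon)<\infty$ for some $t_i\in\R$. Let $(\chi_i)$ be a subordinate partition of unity and $g=\sum t_i\chi_i$. Then $|f-g|\le\max_i|f-t_i|\id_{N_i}$, so $|f-g|_Q\le\varepsilon$.

(3) Let $\lambda>|f|_Q$. By Lusin's theorem there is a compact $K\subseteq\Omega$ such that $f=\beta$ on $K$, $f|_K$ is continuous, and $\rho(f\id_{\Omega\setminus K}/\lambda)<1$. Extend $f|_K$ to $h\in C_c(\R^d)$. For $x\in K$ we have $|f-h|_x=|f-\beta(x)|_x=0$. Hence $K$ has an open neighborhood $N$ with $\rho((f-h)\id_N/\lambda)<\infty$. Take continuous functions $0\le\chi_n\le\id_N$ converging pointwise to $\id_K$. Then
$$
|f-\chi_nh|\le\max(|f|,|f-h|\id_N),\qquad f-\chi_nh\to f\id_{\Omega\setminus K}.
$$
By dominated convergence, $\rho((f-\chi_nh)/\lambda)<1$ for large $n$.
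\end{proof}

By (2), an extension satisfies $W|\beta|\le|f|_Q$, and there are $g_j\in C(X)$ converging to $\beta$ uniformly on each compact set $\{W\ge1/n\}$. Thus $\beta$ is continuous on each of these sets and Borel on $\{W>0\}$.

\section{Neural networks as continuous functions on astral space}\label{sec:cont}

\subsection{Additive functions}

We begin with the relations satisfied by the limits of a network.

\begin{defi}
A function $\beta$ on a subset of $X$ is \emph{additive} if on that subset
\begin{equation}\label{eq:add}
\beta[\bv;q]=B(q+V_k)+\sum_{i=1}^kA(V_{i-1},v_i).
\end{equation}
Here $B$ is a real function on the affine subspaces of $\R^d$, and $A$ is a real function of a linear subspace $V$ and a unit vector $v\perp V$, with $A(V,-v)=-A(V,v)$. If $c_+=c_-$ we require $A=0$.
\end{defi}

\begin{lemma}\label{lem:add}
A pointwise limit of networks on a subset of $X$ is additive on that subset.
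\end{lemma}

\begin{proof}
Write $c_\pm=c\pm s$ and consider a neuron $\sigma(w\cdot x+b)$. If $w\perp V$, put $A(V,v)=s\sgn(w\cdot v)$, with $\sgn0=0$, and $B(q+V)=\sigma(w\cdot q+b)$. Otherwise put $A(V,v)=0$ and $B(q+V)=c$. Then \eqref{eq:add} holds, so all networks are additive.

The additive functions on a finite set form a finite-dimensional, hence closed, space. So a pointwise limit of networks is additive on each finite subset. Finally, \eqref{eq:add} and the conditions on $A$ form a system of linear equations, each with finitely many unknowns. Such a system is solvable when all its finite subsystems are.
\end{proof}

\subsection{Balanced measures}

Measures on $X$ are finite signed Radon measures. By a \emph{family} we mean a countable set $\cL$ of linear subspaces of $\R^d$ which is closed under intersections and contains $\{0\}$ and $\R^d$. For $U\in\cL$ and a unit vector $u\perp U$, let $U^u$ be the smallest member of $\cL$ containing $U$ and $u$.

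Each $\xi\in X$ has a \emph{chain} $\{0\}=U_0\subsetneq\dots\subsetneq U_m$ in $\cL$. As long as $\xi\notin F_{U_{i-1}}$, we put
$$
u_i=\theta_{U_{i-1}}(\xi),\qquad U_i=U_{i-1}^{u_i},
$$
and we stop when $\xi\in F_{U_m}$. Let $X_U$ be the set of points whose chain contains $U$. Since $\cL$ is countable, $X_U$ is Borel. Each point lies in at most $d+1$ of the sets $X_U$, and the sets $X_U\cap F_U$ partition $X$.

We call $\cL$ \emph{adapted} to a measure $\mu$ if, for each $U\in\cL$ and each $w\perp U$,
\begin{equation}\label{eq:adapted}
w\cdot\theta_U(\xi)=0\ \Longrightarrow\ w\perp U^{\theta_U(\xi)}\qquad\text{for $|\mu|$-almost every }\xi\notin F_U .
\end{equation}

\begin{lemma}\label{lem:adapted}
Every measure $\mu$ has an adapted family. It can be chosen to contain countably many given subspaces, and to be closed under finitely many given operations that assign a subspace to a subspace or to a pair of subspaces.
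\end{lemma}

\begin{proof}
Fix a subspace $U$, and let $\nu$ be the image under $\theta_U$ of $|\mu|$ restricted to $X\setminus F_U$. Define $\cS_1,\dots,\cS_d$ recursively. For a subspace $M$ of dimension $j$, let $M^\circ$ be obtained from $M$ by removing those members of $\cS_1\cup\dots\cup\cS_{j-1}$ that it contains, and put $M\in\cS_j$ if $\nu(M^\circ)>0$. Thus every subspace of dimension $j$ is covered, up to a $\nu$-null set, by the members of $\cS_1\cup\dots\cup\cS_j$ that it contains. For distinct $M,M'\in\cS_j$, this property of $M\cap M'$ gives $\nu(M^\circ\cap M'^\circ)=0$. Hence each $\cS_j$ is countable. Let $\cS(U)=\bigcup_j\cS_j$.

Start from the given subspaces, $\{0\}$ and $\R^d$. Close this set under intersections, the given operations, and the passage from $U$ to $U+M$ for $M\in\cS(U)$. The result is a family $\cL$. If $U\in\cL$ and $w\perp U$, then $\nu$-almost every $u\in w^\perp$ lies in some $M\in\cS(U)$ with $M\subseteq w^\perp$. For such $u$ we have $U^u\subseteq U+M\subseteq w^\perp$.
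\end{proof}

\begin{defi}\label{def:bal}
Given a measure $\mu$, an adapted family $\cL$ and $U\in\cL$, consider the image measures
$$
\mu_U=(q_U)_*\big(\mu|_{X_U\cap F_U}\big),\qquad \nu_U=(\theta_U)_*\big(\mu|_{X_U\setminus F_U}\big)
$$
on $U^\perp$ and on its unit sphere. We call $\mu$ \emph{balanced} if, for some adapted family,
\begin{enumerate}
\item[(B1)] $\mu_U=0$ for every $U\in\cL$, and
\item[(B2)] in the case $c_+\ne c_-$, every $\nu_U$ is even, that is, invariant under $u\mapsto-u$.
\end{enumerate}
\end{defi}

Condition (B1) implies that $\mu(X)=0$ and, taking $U=\{0\}$, that $\mu$ vanishes on $\R^d$. The next proof separates the contributions of the different $U$. Each contribution is then handled by the argument of Cram\'er and Wold \cite{CW} and by the known injectivity of the hemispherical transform on odd measures \cite{Rub}, whose short proof we include.

\begin{theorem}\label{thm:bal}
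A measure $\mu$ on $X$ annihilates $H_\sigma$ if, and only if, it is balanced. In that case \textup{(B1)} and \textup{(B2)} hold for every adapted family.
\end{theorem}

\begin{proof}
Let $\cL$ be any adapted family. We claim that for $w\ne0$ and $h\in\mathcal T$,
\begin{equation}\label{eq:decomp}
\int h(w\cdot\xi)\,d\mu(\xi)=\sum_{U\in\cL,\ U\perp w}T_U(w,h),
\end{equation}
where
$$
T_U(w,h)=\int h(w\cdot q)\,d\mu_U(q)+h(+\infty)\int\sgn(w\cdot u)\,d\nu_U(u).
$$
Put $h_U=h(w\cdot q_U)$ on $F_U$ and $h_U=h(+\infty)\sgn(w\cdot\theta_U)$ off $F_U$, so that $T_U(w,h)=\int_{X_U}h_U\,d\mu$. Let $U_0,\dots,U_i$ be the members of the chain of $\xi$ that are orthogonal to $w$. For $j<i$ we have $u_{j+1}\in U_{j+1}\perp w$, so $h_{U_j}(\xi)=0$. If $i=m$, then $h_{U_i}(\xi)=h(w\cdot\xi)$ by \eqref{eq:coord}. If $i<m$, then $w\not\perp U_{i+1}$, so \eqref{eq:adapted} gives $w\cdot u_{i+1}\neq0$ outside a $|\mu|$-null set. Since $h(-\infty)=-h(+\infty)$, we again get $h_{U_i}(\xi)=h(w\cdot\xi)$. Thus $h(w\cdot\xi)=\sum_{U\perp w}\id_{X_U}(\xi)h_U(\xi)$ almost everywhere, with at most $d+1$ nonzero terms, and \eqref{eq:decomp} follows.

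If (B1) and (B2) hold, then all $T_U(w,h)$ vanish and $\mu(X)=0$. So $\mu$ annihilates \eqref{eq:tests}, and hence $H_\sigma$.

Conversely, let $\mu$ annihilate \eqref{eq:tests}. We prove the two conditions for $U\neq\R^d$ by induction on $\dim U$. For each $U'\in\cL$ not contained in $U$, the vectors of $U^\perp$ orthogonal to $U'$ form a proper subspace of $U^\perp$. Hence, for Lebesgue-almost every $w\in U^\perp$, the sum in \eqref{eq:decomp} involves only subspaces of $U$. The proper ones contribute zero by induction. Therefore $T_U(w,h)=0$ for these $w$ and all $h\in\mathcal T$.

Taking $h\in C_0(\R)$, we see that the image of $\mu_U$ under $q\mapsto w\cdot q$ is zero. So the Fourier transform of $\mu_U$ vanishes almost everywhere on $U^\perp$, and $\mu_U=0$. If $c_+\neq c_-$, the choice $h=\tanh$ now gives $\int\sgn(w\cdot u)\,d\nu_U(u)=0$ for almost every $w\in U^\perp$. Integrating against $e^{-|w-y|^2}dw$, we obtain
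$$
\int\erf(y\cdot u)\,d\nu_U(u)=0\qquad\text{for all }y\in U^\perp .
$$
All odd Taylor coefficients of the entire function $\erf$ are nonzero. Hence $\nu_U$ annihilates $(y\cdot u)^{2n+1}$ for all $y$ and $n$, and so all odd polynomials. It follows that $\nu_U$ is even.

Finally, for $U=\R^d$ we have $\nu_U=0$, and $\mu_U$ is a measure on one point. Its mass is zero because the masses of all the $\mu_U$ add up to $\mu(X)=0$.
\end{proof}

\subsection{Convex sets}

In this subsection $\Omega$ is open and convex, and $\partial_\infty\Omega$ is the set of points of $X\setminus\R^d$ in its closure. For a subspace $U$ let
$$
R_U=\{v\in U^\perp:\ \Omega+U+tv\subseteq\Omega+U\text{ for all }t\ge0\},\qquad L_U=R_U\cap(-R_U).
$$
Since $\Omega+U$ is open and convex, $R_U$ is a closed convex cone. The subspace $U+L_U$ consists of all vectors along which $\Omega+U$ is invariant. If $U\subseteq V$, then $P_VR_U\subseteq R_V$. We call a frame $\bv$ \emph{admissible} if $v_i\in R_{V_{i-1}}$ for all $i$.

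\begin{lemma}\label{lem:convex}
A point $[\bv;q]$ with $k\ge1$ lies in $\partial_\infty\Omega$ if, and only if, $\bv$ is admissible and $q\in\overline{\Omega+V_k}$. Every neighborhood of such a point meets $\Omega$ in a set of infinite measure. Moreover, for $\xi\in\partial_\infty\Omega$ and any subspace $U$, we have $q_U(\xi)\in\overline{\Omega+U}$ if $\xi\in F_U$, and $\theta_U(\xi)\in R_U$ otherwise.
\end{lemma}

\begin{proof}
Let $x_\alpha\in\Omega$ converge to $\xi$, and put $C=\Omega+U$ and $y_\alpha=P_Ux_\alpha\in C$. If $\xi\in F_U$, then $y_\alpha\to q_U(\xi)$. Otherwise let $x\in C$ and $t\ge0$. By \eqref{eq:dir}, the points $(1-t/|y_\alpha|)x+ty_\alpha/|y_\alpha|$ eventually lie in $C$ and converge to $x+t\theta_U(\xi)$. So the open set $C+t\theta_U(\xi)$ lies in the interior of $\overline C$, which is $C$. This proves the last assertion. Taking $U=V_0,\dots,V_k$ gives the necessity in the first.

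Conversely, let $\bv$ be admissible and $q\in\overline{\Omega+V_k}$. A basic neighborhood $N$ of $[\bv;q]$ is given by finitely many inequalities $w_j\cdot\xi>t_j$ with $t_j\in\R$. Those with $w_j\perp V_k$ hold at some point of $\Omega+V_k$ near $q$. Suppose that $x\in\Omega+V_i$ satisfies those with $w_j\perp V_i$. Then $x+tv_i\in\Omega+V_{i-1}$ for some $t$, and hence for all large $t$. If $w_j\perp V_{i-1}$ and $w_j\not\perp V_i$, then $w_j\cdot v_i>0$. So for large $t$ the point $x+tv_i$ satisfies all the inequalities with $w_j\perp V_{i-1}$. By downward induction, $N\cap\Omega\neq\emptyset$. This open set is stable under translation by $tv_1$ for $t\ge0$, so it has infinite measure.
\end{proof}

\begin{defi}\label{def:defect}
For a function $\beta$ on $\partial_\infty\Omega$, the \emph{defect} $\Delta(\beta)$ is the supremum of the absolute values of
\begin{align}
&\beta[\bu,\bv;q]-\beta[\bu,\bv';q']-\beta[\bu',\bv;q]+\beta[\bu',\bv';q'],&&\spn\bu=\spn\bu',\tag{E}\label{eq:E}\\
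&\beta[\bu,\bv;q]+\beta[\bu,-\bv;q]-\beta[\bu,\bv';q]-\beta[\bu,-\bv';q],&&\spn\bv=\spn\bv',\tag{P}\label{eq:P}
\end{align}
over all choices for which the four points lie in $\partial_\infty\Omega$. The frames may be empty, and $\Delta(\beta)=0$ if $\Omega$ is bounded.
\end{defi}

Substituting \eqref{eq:add} shows that both expressions vanish for additive functions.

\begin{prop}\label{prop:defect}
Let $c_+\neq c_-$, let $\beta\in C(X)$, and let $\mu$ be a balanced measure concentrated on $\partial_\infty\Omega$. Then
$$
\Big|\int\beta\,d\mu\Big|\le\frac{3d}{2}\,\Delta(\beta)\,|\mu|(X).
$$
\end{prop}

\begin{proof}
Write $\Delta=\Delta(\beta)$, and let $\beta$ be determined by $D$. By Lemma \ref{lem:adapted}, choose an adapted family $\cL$ which contains $w^\perp$ for all $w\in D$ and is closed under
$$
U\mapsto U+L_U,\qquad (U,U')\mapsto U+\spn(R_U\cap U').
$$
Since $w^\perp\in\cL$, for $w\in D$, $U\in\cL$ and a unit vector $u\perp U$ we have
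\begin{equation}\label{eq:generic}
w\perp U\ \text{ and }\ w\not\perp U^u\quad\Longrightarrow\quad w\cdot u\neq0 .
\end{equation}

\emph{Step 1: replacing a point by its chain.} Let $U\in\cL$ and let $u\in R_U$ be a unit vector. By minimality, $U^u=U+\spn(R_U\cap U^u)$. Thus $U^u\cap U^\perp$ has a basis in $R_U$ that starts with $u$. Let $\bt(U,u)$ be its Gram--Schmidt orthonormalization. Since $P_VR_U\subseteq R_V$ for $V\supseteq U$, appending $\bt(U,u)$ to an admissible frame spanning $U$ gives an admissible frame spanning $U^u$. If $u\in L_U$, then $U^u\subseteq U+L_U$, so the basis lies in $L_U$. In that case we make the choices so that $\bt(U,-u)=-\bt(U,u)$.

Let $\xi\in\partial_\infty\Omega$ have chain $U_0,\dots,U_m$ and directions $u_1,\dots,u_m$, where $1\le m\le d$. Put $q=q_{U_m}(\xi)$. By Lemma \ref{lem:convex}, $u_i\in R_{U_{i-1}}$, the frame $\bv^i=(\bt(U_0,u_1),\dots,\bt(U_{i-1},u_i))$ is admissible and spans $U_i$, and $[\bv^m;q]\in\partial_\infty\Omega$. Let $w\in D$, and let $i$ be the largest index with $w\perp U_i$. By \eqref{eq:coord} and \eqref{eq:generic}, the $w$-coordinates of $\xi$ and $[\bv^m;q]$ both equal $w\cdot q$ if $i=m$, and both equal $\sgn(w\cdot u_{i+1})\infty$ otherwise. Hence
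\begin{equation}\label{eq:replace}
\beta(\xi)=\beta[\bv^m;q].
\end{equation}

\emph{Step 2: separating the variables.} Fix $x_0\in\Omega$, and an orthonormal basis $\bl_U$ of each $L_U$. For an admissible frame $\bv$ spanning $U$, the frames $(\bv,\pm\bl_U)$ are admissible, and we put
$$
\psi(\bv)=\tfrac12\big(\beta[\bv,\bl_U;x_0]+\beta[\bv,-\bl_U;x_0]\big).
$$
For each $U\in\cL$ that is spanned by an admissible frame, fix one such frame $\bs_U$. For unit vectors $u\in R_U$ and for $q\in U^\perp$, define
$$
A_U(u)=\psi(\bs_U,\bt(U,u))-\psi(\bs_U),\qquad B_U(q)=\beta[\bs_U;q]-\psi(\bs_U).
$$
These functions are bounded by $2\|\beta\|_\infty$, and $B_U$ is continuous. The function $A_U$ is Borel. Indeed, fix $U'\in\cL$ and $w\in D$. On the Borel set where $U^u=U'$, the $w$-coordinate of $[\bs_U,\bt(U,u),\pm\bl_{U'};x_0]$ is either constant or equal to $\sgn(w\cdot u)\infty$, by \eqref{eq:generic}.

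By \eqref{eq:replace},
$$
\beta(\xi)=\psi(\emptyset)+\sum_{i=1}^m\big(\psi(\bv^i)-\psi(\bv^{i-1})\big)+\big(\beta[\bv^m;q]-\psi(\bv^m)\big).
$$
The term with $i=1$ equals $A_{U_0}(u_1)$. For $i>1$, the $i$-th term differs from $A_{U_{i-1}}(u_i)$ by the mean of two expressions \eqref{eq:E} with $\bu=\bv^{i-1}$ and $\bu'=\bs_{U_{i-1}}$. In the same way, the last bracket differs from $B_{U_m}(q)$ by at most $\Delta$. All points involved in these expressions lie in $\partial_\infty\Omega$ by Lemma \ref{lem:convex}. Therefore
\begin{equation}\label{eq:separate}
\Big|\beta(\xi)-\psi(\emptyset)-\sum_{i=1}^mA_{U_{i-1}}(u_i)-B_{U_m}(q)\Big|\le d\Delta .
\end{equation}

\emph{Step 3: making $A_U$ odd.} Let $u\in L_U$ be a unit vector, $U'=U^u$ and $\bt=\bt(U,u)$. Then $\Omega+U'=\Omega+U$, so $U'+L_{U'}=U+L_U$. Thus both frames $(\bt,\pm\bl_{U'})$ are bases of $L_U$. It follows that $A_U(u)+A_U(-u)$ is the mean of the two expressions \eqref{eq:P} with $\bu=\bs_U$, $\bv=(\bt,\pm\bl_{U'})$, $\bv'=\bl_U$ and $q=x_0$. So $|A_U(u)+A_U(-u)|\le\Delta$.

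Define $\widetilde A_U(u)=\frac12(A_U(u)-A_U(-u))$ on $L_U$, and $\widetilde A_U(\pm u)=\pm A_U(u)$ for $u\in R_U\setminus L_U$. Put $\widetilde A_U=0$ on the rest of the sphere. This is an odd Borel function within $\Delta/2$ of $A_U$ on $R_U$. By \eqref{eq:separate},
$$
G(\xi)=\psi(\emptyset)+\sum_{i=1}^m\widetilde A_{U_{i-1}}(u_i)+B_{U_m}(q)
$$
satisfies $|\beta-G|\le\frac{3d}2\Delta$ on $\partial_\infty\Omega$. By Theorem \ref{thm:bal},
\[
\int G\,d\mu=\psi(\emptyset)\mu(X)+\sum_U\Big(\int\widetilde A_U\,d\nu_U+\int B_U\,d\mu_U\Big)=0 .\qedhere
\]
\end{proof}

\section{Approximation in variable Lebesgue spaces}\label{sec:Lp}

\subsection{Case I: Arbitrary domains}

Lemma \ref{lem:ext} turns our problem into one of weighted uniform approximation in the sense of Nachbin \cite{Nac}, which we solve by duality. Let $\mathcal M$ be the set of balanced measures with $\int W^{-1}d|\mu|\le1$, where $0^{-1}=\infty$. Every $\mu\in\mathcal M$ is concentrated on $\Gamma$ and satisfies $|\mu|(X)\le|1|_Q$, and every extension is $|\mu|$-integrable.

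\begin{theorem}\label{thm:general}
If $f\in\Lp(\Omega)$ has an extension $\beta$, then
$$
\dist(f,H_\sigma)=\inf_{g\in H_\sigma}\sup_XW|\beta-g|=\max_{\mu\in\mathcal M}\int\beta\,d\mu .
$$
A function $f\in\Lp(\Omega)$ is in the closure of $H_\sigma$ if, and only if, it has an extension $\beta$ with $\int\beta\,d\mu=0$ for all $\mu\in\mathcal M$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:vN} and $1\in\Lp(\Omega)$, the closure of $H_\sigma$ contains $C_c(\R^d)$. For $g\in H_\sigma$, the function $f-g$ has the extension $\beta-g$. So Lemma \ref{lem:ext}(3) gives
$$
\dist(f,H_\sigma)\le|f-g|_Q\le\|f-g\|_{p(\cdot)} .
$$
Taking the infimum over $g$ and using Lemma \ref{lem:ext}(2), we get the first equality.

For $\mu\in\mathcal M$ and $g\in H_\sigma$, Theorem \ref{thm:bal} gives $\int\beta\,d\mu=\int(\beta-g)\,d\mu\le\sup W|\beta-g|$. For the reverse inequality, consider the set $T=\{(\xi,t):0\le t\le W(\xi)\}$, which is compact because $W$ is bounded and upper semicontinuous. For a function $\varphi$ on $X$ put $J\varphi(\xi,t)=t\varphi(\xi)$, so that $\sup_T|J\varphi|=\sup_XW|\varphi|$. By Lemma \ref{lem:ext}(2), $J\beta\in C(T)$. The Hahn--Banach and Riesz theorems give a measure $\eta$ on $T$, of total variation at most $1$, which annihilates $JH_\sigma$ and satisfies $\int J\beta\,d\eta=\dist(f,H_\sigma)$.

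Let $\mu$ be the image of $t\,d\eta$ under the projection to $X$. It annihilates $H_\sigma$, so it is balanced. Moreover,
$$
\int W^{-1}d|\mu|\le\int_{t>0}\frac{t}{W(\xi)}\,d|\eta|\le1,\qquad\int\beta\,d\mu=\dist(f,H_\sigma).
$$
The last assertion follows from the formula, Lemma \ref{lem:ext}(1), and $\mathcal M=-\mathcal M$.
\end{proof}

\subsection{Case II: Convex domains, planar domains and equal limits}

A convex set differs from its interior by a null set, so we may take it to be open. By Lemma \ref{lem:convex} we then have $\Gamma=\partial_\infty\Omega$ and $W\ge1$ on $\Gamma$, because $|\id_E|_Q\ge1$ for every $E\subseteq\Omega$ of infinite measure.

\begin{theorem}\label{thm:convex}
Let $\Omega$ be convex and $c_+\neq c_-$. If $f\in\Lp(\Omega)$ has an extension $\beta$, then
$$
\frac14\,\Delta(\beta)\le\dist(f,H_\sigma)\le\frac{3d}2\,|1|_Q\,\Delta(\beta).
$$
\end{theorem}

\begin{proof}
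Every $g\in H_\sigma$ is additive, so
$$
\Delta(\beta)=\Delta(\beta-g)\le4\sup_\Gamma W|\beta-g|\le4\|f-g\|_{p(\cdot)} .
$$
For the upper bound, $\beta$ is continuous on the compact set $\Gamma\subseteq\{W\ge1\}$. Extend $\beta|_\Gamma$ to an element of $C(X)$ by Tietze's theorem, and apply Proposition \ref{prop:defect} to the measures in Theorem \ref{thm:general}.
\end{proof}

\begin{theorem}\label{thm:pointwise}
Suppose that $\Omega$ is convex, or that $d\le2$, or that $c_+=c_-$. The following conditions are equivalent for $f\in\Lp(\Omega)$:
\begin{enumerate}
\item $f$ is in the closure of $H_\sigma$ in $\Lp(\Omega)$.
\item $f$ has an extension which is additive on $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $1\Rightarrow2$ follows from Lemmas \ref{lem:ext}(1) and \ref{lem:add}. For the converse, let $\beta$ satisfy \eqref{eq:add} on $\Gamma$ and let $\mu\in\mathcal M$. By Theorem \ref{thm:general} it suffices to show that $\int\beta\,d\mu=0$. The sets $\Gamma_n=\{W\ge1/n\}\setminus\R^d$ are compact, and their union is $\Gamma$.

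\emph{Equal limits.} Let $\pi:X\to(\R\cup\{\infty\})^{\R^d}$ be the continuous map that identifies $+\infty$ with $-\infty$ in each coordinate. The point $\pi[\bv;q]$ determines $q+V_k$, so $\beta=\gamma\circ\pi$ on $\Gamma$ for some function $\gamma$. The functions \eqref{eq:tests} factor continuously through $\pi$ and separate the points of $\pi(X)$. By Proposition \ref{prop:vN} and the Stone--Weierstrass theorem, their span is dense in $C(\pi(X))$. Hence $\pi_*\mu=0$. Since $\beta$ is continuous on the compact set $\Gamma_n$, the function $\gamma$ is continuous on $\pi(\Gamma_n)$, and therefore Borel on $\pi(\Gamma)$. Truncating $\gamma$ and using dominated convergence, we get $\int\beta\,d\mu=0$.

From now on $c_+\neq c_-$.

\emph{Convex domains.} Here $\Delta(\beta)=0$, and Theorem \ref{thm:convex} applies.

\emph{Dimension one.} The span of \eqref{eq:tests} is dense in $C([-\infty,\infty])$, so $\mu=0$.

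\emph{Dimension two.} Since $\mu(X)=0$, we may subtract a constant and assume $B(\R^2)=0$. Take $g_j\in C(X)$ converging to $\beta$ on $\Gamma$, all determined by one countable set $D$. A subset of the circle has only countably many points that are isolated from at least one side. So we can choose an adapted family $\cL$ containing the lines $w^\perp$, $w\in D$, and the lines spanned by all such points of the sets $\theta_0(\Gamma_n)$. Then $\Gamma$ is the disjoint union of the sets $\Gamma\cap X_L$, for the lines $L\in\cL$, and of
$$
\Gamma'=\{\xi\in\Gamma:\ \R\,\theta_0(\xi)\notin\cL\}.
$$
We show that $\beta$ has integral zero on each piece.

Let $L\in\cL$ be a line, spanned by a unit vector $v$. Then $X_L=\{\theta_0=\pm v\}$, and on $\Gamma\cap X_L$,
$$
\beta=A(\{0\},\theta_0)+\id_{X\setminus F_L}\,A(L,\theta_L)+\id_{F_L}\,B(q_L+L).
$$
The first two terms take finitely many values. Their integrals over $X_L$ vanish by (B2) for $\{0\}$ and for $L$. The third term is integrable because $\beta$ is. The function $q\mapsto B(q+L)$ is Borel on the Borel set $q_L(\Gamma\cap F_L)$, since $\beta|_\Gamma$ is Borel and the maps $q\mapsto[\pm v;q]$ are continuous. So the third integral vanishes by (B1) and truncation.

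Now let $\xi\in\Gamma'\cap\Gamma_n$ and $v=\theta_0(\xi)$, and let $v'$ be either unit vector orthogonal to $v$. By the choice of $\cL$, there are $\xi_i\in\Gamma_n$ with $\theta_0(\xi_i)\to v$ and $v'\cdot\theta_0(\xi_i)>0$. By \eqref{eq:coord}, $\xi_i\to[v,v';0]$. Hence both points $[v,\pm v';0]$ lie in $\Gamma_n$. No $w\in D$ is orthogonal to $v$, so each $g_j$ takes the same value at $\xi$, $[v;0]$ and $[v,\pm v';0]$. Therefore
$$
\lim_jg_j[v;0]=\beta(\xi)=\tfrac12\big(\beta[v,v';0]+\beta[v,-v';0]\big)=A(\{0\},v).
$$
The set $S=\theta_0(\Gamma')$ is a countable union of compact sets minus a countable set, and $g_j[v;0]=\lim_{t\to\infty}g_j(tv)$ is Borel in $v$. So $a=A(\{0\},\cdot)\id_{S\cup(-S)}$ is an odd Borel function, and $a\circ\theta_0=\beta\id_{\Gamma'}$ on $\Gamma$. By (B2) and symmetric truncation, $\int_{\Gamma'}\beta\,d\mu=0$.
\end{proof}

\begin{ex}
Let $c_+\ne c_-$. If $\Omega\subset\R^2$ is convex and contains no line, then $L_0=\{0\}$, and the terms of \eqref{eq:E} and \eqref{eq:P} always cancel in pairs. So every function with an extension can be approximated. In particular, this holds for every product of networks on a quadrant.

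On the octant $(0,\infty)^3$ the situation is different. The function $f(x)=e^{-|x_3|}\tanh(x_1-x_2)$ belongs to $C(X)$. For $t\ge0$ its values at $[e_1,e_2;te_3]$ and $[e_2,e_1;te_3]$ are $e^{-t}$ and $-e^{-t}$. Thus \eqref{eq:E} gives $\Delta(f)\ge2$, and $\dist(f,H_\sigma)\ge1/2$ for every exponent with $L^\infty\subset\Lp$.
\end{ex}

\subsection{Case III: The real line}

In dimension one both standing assumptions can be relaxed. Let $\mathcal E$ be the space of step functions $\beta_-\id_{(-\infty,0)}+\beta_+\id_{[0,\infty)}$, where $\beta_-=\beta_+$ is required if $c_+=c_-$.

\begin{theorem}\label{thm:line}
Let $\Omega\subseteq\R$ be measurable, let $p$ be bounded on bounded sets, and let $\sigma$ be bounded, measurable, sigmoidal and not almost everywhere constant. Assume one of the following:
\begin{enumerate}
\item[(a)] $L^\infty(\Omega)\subset\Lp(\Omega)$.
\item[(b)] $c_+\ne c_-$, $\sigma-c_-\in L^1(-\infty,0)$ and $\sigma-c_+\in L^1(0,\infty)$.
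\end{enumerate}
Then, for every $f\in\Lp(\Omega)$,
$$
\dist\big(f,H_\sigma\cap\Lp(\Omega)\big)=\min_{s\in\mathcal E\cap\Lp(\Omega)}|f-s|_Q .
$$
\end{theorem}

\begin{proof}
The minimum is attained because $\mathcal E$ is finite-dimensional. Let $Y$ be the space of bounded measurable functions on $\R$ that tend to $0$ at infinity, with the supremum norm. In case (b) we also require integrability, and use the norm $\max(\|y\|_1,\|y\|_\infty)$. Restriction maps $Y$ boundedly into $\Lp(\Omega)$; in case (b) this is because $t^{p(x)}\le t$ for $0\le t\le1$. If $y\in Y$ has bounded support, local boundedness of $p$ shows that $|y|_Q=0$ and that $t\mapsto y(\cdot-t)$ is continuous into $\Lp(\Omega)$. Both facts extend to all $y\in Y$ by density. Moreover, $H_\sigma+Y=\mathcal E+Y$. This already gives the inequality $\ge$.

Let $M$ be the closure of $H_\sigma\cap\Lp(\Omega)$. We claim that $C_c(\R)\subseteq M$. Put $\kappa=\sigma(\cdot+1)-\sigma\in Y$ and $\kappa_w(x)=\kappa(wx)$ for $w\neq0$. By continuity of translations,
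$$
\kappa_w*\varphi=\int\varphi(t)\,\kappa_w(\cdot-t)\,dt\in M\qquad\text{for all }\varphi\in C_c(\R).
$$
In case (b) we have $\int\kappa=c_+-c_-\ne0$ and $n\kappa_n*\varphi\to(c_+-c_-)\varphi$ in $Y$, which proves the claim. In case (a), $\kappa$ is not almost everywhere zero, since a periodic function with a limit is constant. So $\tau=\kappa*\varphi$ is a nonzero element of $C_0(\R)$ for some $\varphi$. For $w\neq0$, the function $\tau(wx+b)$ is again a convolution of $\kappa_w$ with an element of $C_c(\R)$. Hence $H_\tau\subseteq M$, and the claim follows from Proposition \ref{prop:vN}.

Given $s\in\mathcal E\cap\Lp(\Omega)$, choose $g\in H_\sigma$ with $g-s\in Y$, and let $\lambda>|f-s|_Q=|f-g|_Q$. For large $R$ we have $\|(f-g)\id_{|x|>R}\|_{p(\cdot)}\le\lambda$. The function $(f-g)\id_{|x|\le R}$ is a limit of elements of $C_c(\R)$, because $p$ is bounded on $\Omega\cap[-R-1,R+1]$. Thus $\dist(f,M)\le\lambda$.
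\end{proof}

\begin{remark}
On a closed half-line, case (a) with distance zero is \cite[Theorem 5.10]{CO}. That theorem is stated for unbounded intervals, and its proof is written for $[1,\infty)$. On the whole line two constants are needed when $c_+\ne c_-$, as $f=\sigma=\tanh$ shows.
\end{remark}

\subsection{Negative results}

We first show that in $\R^3$ our problem contains the classical problem of approximation by sums of functions of one variable \cite{DS,MO}.

\begin{prop}\label{prop:sums}
Let $c_+\ne c_-$, let $Z\subset\R^2$ be compact and nonempty, and let $\Phi\in C_c(\R^2)$. Put
$$
\Omega=\big\{x\in\R^3:\ x_1>1,\ \dist\big((x_2/x_1,x_3),Z\big)<x_1^{-1/2}\big\},
$$
$p(x)=x_1$ and $f(x)=\Phi(x_2/x_1,x_3)$. Then $L^\infty(\Omega)\subset\Lp(\Omega)$ and
$$
\dist(f,H_\sigma)=\inf_{\phi,\psi\in C(\R)}\ \max_{(s,z)\in Z}|\Phi(s,z)-\phi(s)-\psi(z)| .
$$
\end{prop}

\begin{proof}
Call the right-hand side $E$. By duality, $E$ is the maximum of $\int\Phi\,d\eta$ over measures $\eta$ on $Z$ with total variation at most $1$ and both marginals zero. The sections of $\Omega$ have area $O(x_1)$, so $|1|_Q\le1$.

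By \eqref{eq:dir}, if $x\in\Omega$ tends to $\xi\in X\setminus\R^3$, then $(x_2/x_1,x_3)$ tends to a point $\Pi(\xi)=(s,z)\in Z$. Here $\theta_0(\xi)$ is a positive multiple of $(1,s,0)$ and $z=e_3\cdot\xi$. So $f$ extends continuously to the closure of $\Omega$ in $X$, and then to some $\beta\in C(X)$, with $\beta=\Phi\circ\Pi$ on $\Gamma$. Let $\mu\in\mathcal M$. The measure $\nu_0$ is even and carried by an open hemisphere, so it is zero. Hence the first marginal of $\Pi_*\mu$ vanishes. The second vanishes because $\mu$ annihilates $h(e_3\cdot\xi)$ for $h\in C_0(\R)$. Theorem \ref{thm:general} gives $\dist(f,H_\sigma)\le E$.

Conversely, for $(s,z)\in Z$ and all large $R$, the set
$$
\{x_1>R,\quad x_1^{1/4}<x_2-sx_1<2x_1^{1/4},\quad |x_3-z|<1/x_1\}
$$
lies in $\Omega$ and has infinite measure. As $x_1\to\infty$ in this set, $f$ tends to $\Phi(s,z)$. A neuron $\sigma(w\cdot x+b)$ tends to a continuous function of $z$ if $w\in\R e_3$, and to a step function of $s$ otherwise. So for each $g\in H_\sigma$ there are bounded Borel functions $\phi,\psi$ with $\|f-g\|_{p(\cdot)}\ge\sup_Z|\Phi(s,z)-\phi(s)-\psi(z)|$. Integrating against an extremal $\eta$ shows that this is at least $E$.
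\end{proof}

Irrational rotations are a known source of examples in the classical problem; compare \cite{MO}. They show that Theorem \ref{thm:pointwise} fails for some open subsets of $\R^3$.

\begin{ex}\label{ex:rotation}
Let $\alpha$ be irrational and $Z=Z_0\cup Z_1$, where
$$
Z_0=\{(s,z)\in[0,1]^2:z-s-\alpha\in\mathbb Z\},\qquad Z_1=\{(s,s):0\le s\le1\}.
$$
Take $\Phi=j$ on $Z_j$. The normalized length measures on $Z_0$ and $Z_1$ have the same marginals, so $\dist(f,H_\sigma)=1/2$.

On the other hand, by choosing one point in each orbit of the rotation by $\alpha$, we obtain a $1$-periodic function $h$ with $h(s+\alpha)=h(s)-1$. Then $\Phi(s,z)=1-h(s)+h(z)$ on $Z$. Put $A(\{0\},\pm v)=\pm(1-h(s))$ when $v$ is the unit vector in the direction $(1,s,0)$. Put $B=h(z)$ on the affine subspaces of the plane $\{x_3=z\}$, and let $A$ and $B$ vanish elsewhere. Then \eqref{eq:add} holds on $\Gamma$. Thus $f$ has an additive extension but cannot be approximated.
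\end{ex}

Finally, case (b) of Theorem \ref{thm:line} has no analogue on $\R^d$ for $d\geq2$. For constant exponents the following phenomenon was found in \cite{WQ}.

\begin{prop}\label{prop:zero}
Let $d\ge2$, $\Omega=\R^d$ and $p(x)=p_0(|x|)$, with $p_0\geq 1$ any nondecreasing function. If $\Lp(\R^d)$ contains a nonzero element of $H_\sigma$, then it contains $L^\infty(\R^d)$.
\end{prop}

\begin{proof}
Let $g$ be such an element; we may assume that it is not constant. Write $g(x)=\sum_jh_j(w_j\cdot x)$, with the $w_j$ nonzero and pairwise non-parallel, the $h_j$ continuous on $[-\infty,\infty]$, and $h_1$ non-constant. Choose a unit vector $v$ orthogonal to $w_1$ and to no other $w_j$. As $t\to\infty$, $g(q+tv)$ converges to $h_1(w_1\cdot q)$ plus a constant, locally uniformly in $q$. So $|g|$ is bounded below by a positive number on a half-infinite cylinder. Hence $\int_0^\infty s^{p_0(t)}dt<\infty$ for some $0<s<1$. By monotonicity, $s^{p_0(t)}=O(1/t)$. Therefore $\rho(s^{d+1})<\infty$, and $1\in\Lp(\R^d)$.
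\end{proof}

\end{document}
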